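\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{{\mathbb R}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\title{Generative Plug and Play:\\ Stationarity from One Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Plug-and-Play (GPnP), due to Bouman and Buzzard \cite{BB}, samples
an approximate posterior by alternating two random proximal steps. Their main
theorem says that the resulting Markov chain is reversible, and that its
stationary density is the posterior formed with a Gaussian blur of the prior.

We prove this theorem by writing down the density of one iteration and
cancelling one factor. The proof has no lemma, no auxiliary target
distribution, and no integral to manipulate. The symmetry it exposes is the
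classical one behind data augmentation, and our contribution is a shorter way
of reaching it. We also show that the normalizing constant in the theorem,
which its statement presumes finite, can be infinite under the original
standing assumption. In that case no stationary distribution exists, so the
proof covers every case in which the conclusion is true.
\end{abstract}

\noindent\textbf{Keywords:} Plug and Play, posterior sampling, reversible
Markov chains

\section{Introduction}

Many imaging methods treat the measurement model and the prior in separate
steps. Plug-and-Play \cite{PnP} does this to compute one reconstruction. GPnP
\cite{BB} randomizes both steps in order to draw samples, and its
justification is Theorem~1 of \cite{BB}, which identifies the distribution
that the iteration preserves.

The original proof has three parts. A lemma establishes the stationary law of
a chain on pairs of images. A second calculation finds a marginal of that law,
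and a third proves reversibility.

A shorter proof can be assembled from the sampling literature, and it is the
simplest earlier one we know. GPnP is a split Gibbs sampler \cite{VDC,CDC},
and therefore a data augmentation algorithm \cite{TW,LWK}. One introduces a
target density on pairs, checks that its two conditionals are the two proximal
steps, and computes its marginal as a convolution, as in
\cite[Proposition~4]{VPD}. One then forms the transition kernel, verifies
detailed balance, and integrates to obtain stationarity, as in equations
(1.1)--(1.3) of Roy, Khare and Hobert \cite{RKH}. Xu and Chi \cite{XC} also
analyze this alternation, for diffusion priors; as we recall it, their
argument likewise passes through the transition kernel.

In this paper, we replace these steps by one observation: \emph{the blurred
prior in the statement of the theorem is the normalizing constant of the prior
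step}. The two cancel in the density of one iteration, and what remains is
symmetric in the input and the output. Reversibility and stationarity are both
read from that expression. There is no target on pairs to construct, no
conditional or marginal to identify, and no kernel to form.

We do not claim the symmetry as new. After the cancellation, our expression is
the integrand of \cite[(1.2)]{RKH} for this model. Its probabilistic meaning
is the interleaving property of Liu, Wong and Kong \cite{LWK}, and the same
symmetry underlies Eaton's chain \cite{Eaton}. The saving over the original
proof is large. The saving over the data augmentation argument, which is
already short, consists of the steps just listed.

\section{Theory of the GPnP Chain}
\label{sec:Theory}

Fix $\gamma>0$ and measurable energies $u_0,u_1:\RR^p\to[0,\infty)$, for the
prior and the data respectively. Write
$$
g(x)=(2\pi\gamma^2)^{-p/2}\exp\left\{-\frac{\|x\|^2}{2\gamma^2}\right\},
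\qquad
h_i=e^{-u_i}*g \quad (i=0,1).
$$
Since $0<e^{-u_i}\le 1$, we have $0<h_i\le 1$ everywhere.

\subsection{Proximal Generators and Their Normalization}

The proximal distribution $q_i(\cdot\,|v)$ of \cite{BB} is the density
proportional to $\exp\{-u_i(x)-\|x-v\|^2/(2\gamma^2)\}$. Because $g$ is even,
the integral of $e^{-u_i(x)}g(x-v)$ over $x$ is $h_i(v)$ by the definition of
convolution. Thus
\begin{equation}
\label{eq:q}
q_i(x|v)=\frac{e^{-u_i(x)}\,g(x-v)}{h_i(v)} \ .
\end{equation}
The proximal generator $F_i(v)$ returns a draw from $q_i(\cdot\,|v)$. Given
its input, each draw is independent of everything drawn earlier.

\subsection{The Stationary Distribution}

The blurred prior energy of \cite{BB} is $\tilde u_0=-\log h_0$, and the
proposed stationary density is
\begin{equation}
\label{eq:p}
\tilde p(x)=\frac{1}{Z'}\exp\{-u_1(x)-\tilde u_0(x)\}
=\frac{e^{-u_1(x)}\,h_0(x)}{Z'} \ ,
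\qquad
Z'=\int e^{-u_1}h_0\,dx \ .
\end{equation}
This defines a probability density exactly when $Z'<\infty$. That condition is
implicit in \cite{BB}, and we make it explicit.

As in \cite{BB}, a time-homogeneous Markov chain is \emph{reversible} with
respect to $\tilde p$ if, when $X_0\sim\tilde p$, the pairs $(X_0,X_1)$ and
$(X_1,X_0)$ have the same law. The proof of the following theorem is in the
appendix.

\begin{thm}[Bouman and Buzzard]
\label{th:Main}
Suppose that \eqref{eq:p} defines a probability density. Then
$$
X_n=F_1(F_0(X_{n-1}))
$$
is a reversible Markov chain with stationary distribution $\tilde p$.
\end{thm}

No smoothness or convexity is assumed, and $\gamma$ need not be small.

\section{Normalizing the Posterior}
\label{sec:Normalizing}

The standing assumption of \cite{BB} is that
$Z=\int e^{-u_0-u_1}\,dx$ is finite. Theorem~\ref{th:Main} does not use this
assumption; the relevant constant is $Z'$. The next proposition shows that
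nothing was lost by making $Z'<\infty$ explicit. It plays no part in the proof
of the theorem.

\begin{prop}
\label{prop:Scope}
In the setting of Section~\ref{sec:Theory}:
\begin{enumerate}
\item[(a)] If $e^{-u_0}$ or $e^{-u_1}$ is integrable, then $Z'<\infty$.
\item[(b)] There are smooth energies on $\RR$ with $Z<\infty$ and with
$Z'=\infty$ for every $\gamma>0$.
\item[(c)] If the chain has any stationary probability distribution, then
$Z'<\infty$.
\end{enumerate}
\end{prop}

Part (a) covers every proper prior and is essentially the criterion of
\cite[Proposition~3]{VPD}. Part (c) is an instance of a standard fact about
Gibbs samplers with improper targets; see, for example, \cite{RH}. We include
proofs of all three parts. Together, (b) and (c) show that the theorem would
be false with $Z<\infty$ as its only hypothesis.

\section{Conclusion}

The GPnP theorem follows from the cancellation of the blurred prior against
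the normalizing constant of the prior generator. This argument applies to
every pair of energies for which the chain has a stationary distribution.

\appendix

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{th:Main}]
Every iteration applies the same rule to the current state with fresh
randomness, so $X_n$ is a time-homogeneous Markov chain. Take
$X_0\sim\tilde p$, $V=F_0(X_0)$ and $X_1=F_1(V)$. By \eqref{eq:q} and
\eqref{eq:p}, the density of $(X_0,V,X_1)$ at $(x,v,x')$ is
\begin{equation}
\label{eq:Product}
\frac{e^{-u_1(x)}\,h_0(x)}{Z'}\;\cdot\;
\frac{e^{-u_0(v)}\,g(v-x)}{h_0(x)}\;\cdot\;
\frac{e^{-u_1(x')}\,g(x'-v)}{h_1(v)} \ .
\end{equation}
Cancel $h_0(x)$. Since $g$ is even, what remains is unchanged when $x$ and
$x'$ are exchanged. Hence $(X_0,X_1)$ and $(X_1,X_0)$ have the same law. This
is reversibility, and comparing first coordinates gives $X_1\sim\tilde p$,
which is stationarity.
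\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Scope}]
Expanding the convolution gives
\begin{equation}
\label{eq:Z}
Z'=\iint e^{-u_1(x)}\,e^{-u_0(v)}\,g(x-v)\,dv\,dx \ .
\end{equation}

(a) Bound either exponential in \eqref{eq:Z} by $1$ and use $\int g=1$. This
gives $Z'\le\int e^{-u_i}$ for both $i=0$ and $i=1$.

(b) Let $\phi:\RR\to[0,1]$ be smooth with period $4$, equal to $0$ on $[0,1]$
and to $1$ on $[2,3]$. Set
$$
u_0(x)=\phi(x)\,x^2, \qquad u_1(x)=(1-\phi(x))\,x^2 \ .
$$
Then $u_0+u_1=x^2$, so $Z=\sqrt{\pi}$. For each integer $j$, consider the unit
square on which $v\in[4j,4j+1]$ and $x\in[4j+2,4j+3]$. There
$u_0(v)=u_1(x)=0$ and $|x-v|\le3$. Each of these disjoint squares contributes
at least $g(3)>0$ to \eqref{eq:Z}, so $Z'=\infty$.

(c) Put $w=e^{-u_1}h_0$. For measurable $f\ge0$, define
$$
(Kf)(x')=\iint f(x)\,q_0(v|x)\,q_1(x'|v)\,dv\,dx \ .
$$
The operator $K$ preserves order and integrals, and $Kf>0$ everywhere unless
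$f=0$ almost everywhere. With the factor $1/Z'$ omitted, the symmetry of
\eqref{eq:Product} reads
$$
w(x)\,q_0(v|x)\,q_1(x'|v)=w(x')\,q_0(v|x')\,q_1(x|v) \ ,
$$
and this holds whether or not $Z'$ is finite. Integrating over $x$ and then
$v$ gives $Kw=w$.

A stationary probability distribution has a density $m$, because the output of
$F_1$ has one. From here on, relations between functions hold almost
everywhere, so that $Km=m$. Choose $c>0$ small enough that $m>cw$ on a set of
positive measure, and let $f=\min(m,cw)$. Then
$$
Kf\le\min(Km,\,cKw)=f \ .
$$
The two sides have the same finite integral, so $Kf=f$. Therefore
$m-f=K(m-f)$. The function $m-f$ is nonnegative and is positive on a set of
positive measure, so $K(m-f)>0$. It follows that $m>cw$ almost everywhere, and
hence $Z'=\int w\le 1/c$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BB}
C.~A. Bouman and G.~T. Buzzard,
``Generative plug and play: Posterior sampling for inverse problems,''
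arXiv:2306.07233, 2023.

\bibitem{PnP}
S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg,
``Plug-and-play priors for model based reconstruction,''
in \emph{Proc. IEEE GlobalSIP}, 2013.

\bibitem{VDC}
M.~Vono, N.~Dobigeon, and P.~Chainais,
``Split-and-augmented Gibbs sampler: Application to large-scale inference
problems,'' arXiv:1804.05809, 2018.

\bibitem{CDC}
F.~Coeurdoux, N.~Dobigeon, and P.~Chainais,
``Plug-and-play split Gibbs sampler: Embedding deep generative priors in
Bayesian inference,'' arXiv:2304.11134, 2023.

\bibitem{TW}
M.~A. Tanner and W.~H. Wong,
``The calculation of posterior distributions by data augmentation,''
\emph{J. Amer. Statist. Assoc.}, vol.~82, pp.~528--540, 1987.

\bibitem{LWK}
J.~S. Liu, W.~H. Wong, and A.~Kong,
``Covariance structure of the Gibbs sampler with applications to the
comparisons of estimators and augmentation schemes,''
\emph{Biometrika}, vol.~81, pp.~27--40, 1994.

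\bibitem{VPD}
M.~Vono, D.~Paulin, and A.~Doucet,
``Efficient MCMC sampling with dimension-free convergence rate using ADMM-type
splitting,'' arXiv:1905.11937, 2019.

\bibitem{RKH}
V.~Roy, K.~Khare, and J.~P. Hobert,
``The data augmentation algorithm,'' arXiv:2406.10464, 2024.

\bibitem{XC}
X.~Xu and Y.~Chi,
``Provably robust score-based diffusion posterior sampling for plug-and-play
image reconstruction,'' arXiv:2403.17042, 2024.

\bibitem{Eaton}
M.~L. Eaton,
``A statistical diptych: Admissible inferences---recurrence of symmetric
Markov chains,'' \emph{Ann. Statist.}, vol.~20, pp.~1147--1179, 1992.

\bibitem{RH}
J.~C. Rom\'an and J.~P. Hobert,
``Convergence analysis of the Gibbs sampler for Bayesian general linear mixed
models with improper priors,'' arXiv:1111.3210, 2011.

\end{thebibliography}

\end{document}
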